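# The Reach of Backtracking Search: A Structural Dichotomy for Sparse Sum-of-Products Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Model counting (#SAT), Bayesian inference and constraint optimization are sum-of-products problems. Their functions are often *sparse*, that is, constant apart from a short list of exceptions. Bacchus, Dalmao and Pitassi showed that backtracking search keeps pace with the standard sum-of-products algorithms. In this paper we compare it with all algorithms, on sparse instances that may have unary weights and unbounded domains.

We define the *dynamic depth* $d$ of a hypergraph, and show that backtracking solves instances of size $s$ in time $s^{O(d+1)}$ and polynomial space. Our main theorem is a converse. Every sufficiently large hypergraph of size $N$ and dynamic depth at least $N^{\epsilon}$ can encode Exact Cover on $N^{\Omega(\epsilon^2)}$ elements, by a non-uniform reduction of polynomial size. Assuming that SAT requires circuits of size $2^{n^{\Omega(1)}}$, it follows that a class of hypergraphs admits a $2^{s^{o(1)}}$-time algorithm of any kind if and only if backtracking solves it in that time.

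## 1. Introduction

Counting the models of a CNF formula (#SAT), computing probabilities in a Bayesian network (BAYES), and maximizing a sum of local scores (MAX-CSP) are special cases of the sum-of-products problem, SUMPROD. Exact algorithms for it exploit the hypergraph formed by the scopes of its functions. Bacchus, Dalmao, and Pitassi (2009) proved that backtracking with component caching simulates variable elimination, recursive conditioning and AND/OR search. They also argued that it has an advantage over them. A function can become constant before all of its variables are set, so different branches of the search see different hypergraphs, and each branch can be decomposed in its own way.

This leaves two questions. Which hypergraphs can be solved quickly by such dynamic decomposition? And are there hypergraphs on which it fails but some other method succeeds? Tree width answers neither. A single long clause has large tree width and is trivial to solve.

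We answer both questions at the scale of subexponential time. We consider functions given by a default value and a list of exceptions, with unary weights and no bound on the domains. A backtracking algorithm for these instances is governed by a parameter that we call dynamic depth. We prove that a hypergraph of large dynamic depth contains a large *switchboard*, a structure that can encode an NP-complete problem. This theorem is unconditional and holds for every hypergraph.

If SAT requires circuits of size $2^{n^{\Omega(1)}}$, a dichotomy follows for all classes of hypergraphs. Either backtracking solves the class in time $2^{s^{o(1)}}$ and polynomial space, or no algorithm solves it in time $2^{s^{o(1)}}$. The dividing line is the same for weighted counting and for MAX-CSP. It is also the same for #SAT, provided that a vertex may stand for a block of Boolean variables and that single-block clauses and private variables are allowed. To our knowledge, no such classification was known for sparse functions of unbounded arity.

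Section 2 defines the problems and the parameter, and reviews earlier work. Section 3 gives the algorithm. Section 4 states the converse and the dichotomy, Section 5 draws consequences, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Background

Throughout, $H=(V,E)$ is a hypergraph with nonempty edges, and $N=|V|+|E|\ge 2$ is its size. We write $\log$ for the logarithm to base 2.

### 2.1 Sparse Sum-of-Products

Let $\oplus$ and $\otimes$ be the operations of a commutative semiring. Write $[x=a]$ for its unit if $x=a$, and for its zero otherwise.

**Definition 1 (Sparse SUMPROD)** An instance on $H$ gives each $v\in V$ an explicitly listed domain and a unary weight function $u_v$. It gives each $e\in E$ a function of the variables in $e$, of the form

$$f_e(x)=b_e\oplus\bigoplus_{a\in \mathrm{list}(e)} w_{e,a}\otimes[x=a].$$

The problem is to compute $\bigoplus_x \bigotimes_v u_v(x_v)\otimes\bigotimes_e f_e(x|_e)$. The input includes $H$, so its size $s$ is at least $N$.

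We study three special cases.

#### 2.1.1 Weighted Counting and BAYES

Over the integers, Definition 1 describes all functions with a default value and listed exceptions. With nonnegative values, these are the constraints with default values of Brault-Baron, Capelli, and Mengel (2015). After clearing denominators, the problem includes computing the probability of evidence in a Bayesian network whose tables have this form.

#### 2.1.2 MAX-CSP

Here the operations are $\max$ and $+$. Listed tuples and domain values have nonnegative integer scores, and unlisted tuples score 0. This is the problem of Carbonnel, Romero, and Živný (2020), with unary constraints always allowed.

#### 2.1.3 #SAT

A CNF formula is **modelled on** $H$ if:

- its variables consist of disjoint blocks $X_v$, $v\in V$, and private variables that each occur in only one clause; and
- the non-private variables of each clause form either one block, or the union of the blocks of one edge.

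Every CNF formula is modelled on its own hypergraph. We take $H$ and the blocks to be part of the input.

This is a case of weighted counting. Summing out the $j$ private variables of a clause gives $2^j-1$ on one tuple and $2^j$ elsewhere, and functions with the same scope can be multiplied together. The assignments to $X_v$ that appear in no exceptional tuple can be merged into a single weighted value.

### 2.2 Dynamic Depth

A **position** is a pair $G=(U,F)$ with $U\subseteq V$ and $F\subseteq E$, in which every edge of $F$ meets $U$. It records the variables still unset and the functions still active. A **subposition** is a position obtained by shrinking $U$ and $F$. We write:

- $G[X]$ for the position with vertices $U\cap X$ and all edges of $F$ that meet them;
- $G-S$ for $G[U\setminus S]$;
- $G/e$ for the result of deleting all *vertices* of the edge $e$;
- $G\setminus e$ for the result of dropping the edge $e$ and keeping its vertices.

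Two vertices of $G$ are neighbors if an edge of $G$ contains both. A **path** is a sequence of one or more distinct vertices, with an edge specified for each consecutive pair. It *uses* these edges, and it *meets* a set if one of its vertices lies in the set. Connectivity and components are defined by paths. Every path can be shortened, within its own vertices, to a **chordless** path, meaning one with at most two vertices in any edge of $G$.

**Definition 2 (Dynamic depth)** A position without edges has dynamic depth 0. Otherwise

$$\mathrm{dd}(G)=\max_{K}\ \min_{e\text{ an edge of }K}\ \bigl(1+\mathrm{dd}(K/e)\bigr),$$

where $K$ ranges over the connected subpositions of $G$ that have an edge.

This is a hypergraph analogue of the neighbor-depth that Bergougnoux, Korhonen, and Razgon (2023) introduced for independent sets.

Call $G$ **critical** if it is connected, has an edge, and satisfies $\mathrm{dd}(G/e)\ge \mathrm{dd}(G)-1$ for each of its edges $e$. The following facts are immediate from the definition.

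**Lemma 1**

(a) Passing to a subposition never increases dynamic depth, and $\mathrm{dd}(G)\le |U|$.

(b) A connected position $K$ with an edge has an edge $e$ with $\mathrm{dd}(K/e)<\mathrm{dd}(K)$.

(c) A position of positive depth has a critical subposition of the same depth.

**Example 1** Take a $g\times g$ array of variables, with an edge for each horizontally adjacent pair and an edge for each whole column. This is a hypergraph form of the Pohoata–Davies grid, and its tree width is at least $g-1$. In a connected subposition, deleting the median column among the active column edges halves the number of such edges in any component. When none is left, the components are paths, which can be halved as well. So the dynamic depth is $O(\log g)$. The column to cut depends on which functions are still active.

### 2.3 Known Structural Results

When arity is bounded, tree width is known to be the right measure, under various complexity assumptions (Grohe, 2007; Chandrasekaran, Srebro, & Harsha, 2008; Marx, 2010). For unbounded arity, Marx (2013) characterized the fixed-parameter tractable classes of the decision problem in which the allowed tuples are listed. In that problem a constraint never becomes inactive.

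Less is known when functions have nonzero defaults. Polynomial-time algorithms exist for $\beta$-acyclic hypergraphs (Brault-Baron et al., 2015), and for bounded MIM-width when a decomposition is supplied (Sæther, Telle, & Vatshelle, 2015). Carbonnel et al. (2020) unified these cases for MAX-CSP through point-width, and named a characterization of the tractable classes as the eventual goal.

Related questions have been studied for independent sets in graphs. Chudnovsky, Codsi, E S, and Lokshtanov (2026) determined which induced-minor-closed classes have subpolynomial tree-independence number, which is a static width measure. Bonnet and Chang (2026) showed that hardness persists without large induced grid minors. In their graphs, many parallel rows respond to common binary choices. That is the closest precedent for our switchboards.

## 3. Using Backtracking for Sparse SUMPROD

Algorithm 1 branches on functions. One branch replaces a function by its constant term, and each of the others assigns a listed tuple to its variables. For a clause this is the familiar inclusion–exclusion step (see Iwama, 1989), so it uses subtraction. The initial call is on $H$ with the empty assignment.

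---

**Algorithm 1: Sparse-DPLL**$(G,\rho)$

1. Set $\mathit{prod}$ to the unit of the semiring.
2. For each component $K$ of $G$:
   - If $K$ has no edge, it is a single variable $v$. Set $\mathit{sum}=\bigoplus_x u_v(x)$.
   - Otherwise, **choose** an edge $e$ of $K$ with $\mathrm{dd}(K/e)<\mathrm{dd}(K)$, and set
   $$\mathit{sum}=b_e\otimes\text{Sparse-DPLL}(K\setminus e,\rho)\ \oplus\ \bigoplus_{a} w_{e,a}\otimes\alpha_a\otimes\text{Sparse-DPLL}(K/e,\rho\cup a).$$
   - Set $\mathit{prod}=\mathit{prod}\otimes \mathit{sum}$.
3. Return $\mathit{prod}$.

---

Here $a$ ranges over the tuples of $\mathrm{list}(e)$ that are consistent with $\rho$. The value $\alpha_a$ is the product of the unary weights of the newly set variables and the values of the other functions of $K$ that have become fully instantiated.

**Theorem 1** On a hypergraph of dynamic depth $d$, Sparse-DPLL solves each problem of Section 2.1 deterministically, in time $s^{O(d+1)}$ and space $s^{O(1)}$. These bounds include the cost of choosing the edges.

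The proof follows the argument of Bergougnoux et al. (2023) for neighbor-depth.

## 4. Comparing Backtracking with All Other Algorithms

We now describe what a hypergraph must contain when Sparse-DPLL is slow. A *triple* is a three-element subset of $[r]=\{1,\dots,r\}$.

**Definition 3 (Switchboard)** A switchboard of **order** $r$ and **congestion** $c$ in $H$ consists of vertices $a_1,\dots,a_r$ and distinct edges $z_R$, one for each triple $R$, with the following property. For every choice of triples $R_1,\dots,R_r$ with $i\in R_i$, there are paths $P_i$ from $a_i$ to a vertex of $z_{R_i}$ such that:

1. no $P_i$ meets an edge $z_R$ with $R\notin\{R_1,\dots,R_r\}$; and
2. each vertex lies on at most $c$ of the paths, and $\sum_i|e\cap P_i|\le c$ for each edge $e$ that one of them uses.

The paths may change completely from one choice of triples to another. This freedom distinguishes a switchboard from an embedded grid.

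**Theorem 2** There is an absolute constant $C$ such that, for every integer $r\ge3$ and every hypergraph $H$ of size $N$, either

$$\mathrm{dd}(H)\le 2^{\,C\sqrt{\log N\cdot\log(r\log N)}},$$

or $H$ has a switchboard of order $r$ and congestion $6\lceil\log N/\log r\rceil$.

The proof has three steps.

1. If there is no switchboard, every position has a balanced separator made of a few edges.
2. We repeatedly take such a separator and delete the vertices of one of its edges, chosen at random. Suppose that many mutually non-adjacent connected sets are likely to survive while crossing many of the same separators. A counting argument then shows that they can meet or avoid certain edges in every combination, which gives a switchboard.
3. If they do not survive, one of the old separators can be restored by recursive searches in a few small regions. This gives a recurrence for the depth.

Exact Cover by 3-Sets (X3C) asks whether a given family of triples of $[r]$ contains $r/3$ triples that cover $[r]$. It is NP-complete (Garey & Johnson, 1979).

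**Theorem 3** Suppose we are given $H$ and a switchboard in it of order $r$ and congestion $c$, where 3 divides $r$. Then X3C on $[r]$ reduces in time $N^{O(c)}$ to one instance of any of the following:

- MAX-CSP on $H$;
- approximating, within a factor of 2, a weighted count on $H$ whose functions are all positive;
- #SAT for a formula modelled on $H$.

Theorems 1–3 are unconditional. The dichotomy needs an assumption.

**Hypothesis 1** There is an $\alpha>0$ such that, for all large $n$, every Boolean circuit that decides SAT on formulas of length at most $n$ has size at least $2^{n^\alpha}$.

**Theorem 4** Assume Hypothesis 1. For every class $\mathcal H$ of hypergraphs, the following are equivalent.

(a) The members of $\mathcal H$ have dynamic depth $N^{o(1)}$.

(b) Sparse-DPLL solves all three problems of Section 2.1 on $\mathcal H$ in time $2^{s^{o(1)}}$ and polynomial space.

(c) Some algorithm solves one of the three tasks of Theorem 3 on $\mathcal H$ in time $2^{s^{o(1)}}$. It may receive $2^{N^{o(1)}}$ bits of advice that depend on the hypergraph.

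## 5. Impact on the Design of Algorithms

Under Hypothesis 1, Theorem 4 has three consequences for the problems of Section 2.1. Each concerns worst-case time over a class of hypergraphs, at the scale $2^{s^{o(1)}}$.

First, one algorithm covers every structural class. Any width measure that yields a polynomial or quasi-polynomial algorithm defines classes of dynamic depth $N^{o(1)}$. This holds even if that algorithm needs a polynomial-size decomposition that is hard to find, since the decomposition can be given as advice.

Second, caching does not enlarge the set of solvable classes. It can give large savings, but polynomial space already suffices at this scale.

Third, approximation does not enlarge it either. If positive instances on a class can be approximated within a factor of 2, then all instances on it can be counted exactly.

## 6. Final Remarks

Under Hypothesis 1, dynamic depth determines which structural classes of sparse SUMPROD are solvable in time $2^{s^{o(1)}}$, and backtracking solves all of them.

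The result has several limits. It does not characterize polynomial time, because Theorem 2 gives no information below depth $2^{O(\sqrt{\log N\log\log N})}$. The reduction is non-uniform, because we do not show how to find a switchboard quickly. It uses unary weights and growing domains, so it does not classify formulas with exactly one Boolean variable per vertex. It also does not cover the decision problem SAT.

A natural next question is whether, under a suitable hardness assumption, quasi-polynomial time corresponds exactly to polylogarithmic dynamic depth.

## Appendix A. Proofs

### A.1 Complexity of Sparse-DPLL

**Proof of Theorem 1:** Correctness follows by expanding $f_e$ as in Definition 1 and using distributivity.

Consider a call on a position of depth at most $d$, and follow only the recursive calls on positions $K\setminus e$. Each edge is chosen at most once among these calls. So there are at most $N$ of them, and together they make at most $s$ calls on positions $K/e$. Each of those has depth at most $d-1$. The total number of calls is therefore $s^{O(d+1)}$.

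To choose edges, it suffices to test whether $\mathrm{dd}(G)\le j$ for $j\le d$. The case $j=0$ is trivial. For $j\ge1$, repeatedly look for a component $K$ and an edge $e$ of it with $\mathrm{dd}(K/e)\le j-1$, testing recursively, and drop $e$.

If the process stops with an edge left, the component of that edge shows that $\mathrm{dd}(G)>j$. Suppose instead that all edges are dropped. Let $K'$ be any connected subposition with an edge, and let $e$ be the first of its edges to be dropped. At that moment $K'$ is a subposition of the component $K$, so $\mathrm{dd}(K'/e)\le j-1$. Hence $\mathrm{dd}(G)\le j$.

The test makes at most $N^2$ recursive calls, so it takes time $N^{O(j+1)}$. Both recursions have depth at most $N$, and all numbers have polynomially many bits. □

### A.2 Balanced Separators

In Sections A.2–A.4 we fix $r\ge3$ and assume that **$H$ has no switchboard of order $r$ and congestion $6\lceil\log N/\log r\rceil$**. Put

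$$k=C_0\,r^{21}\lceil\log N\rceil^2,$$

where $C_0$ is a sufficiently large absolute integer constant.

The next lemma uses known techniques. They are flow duality and region growing (Leighton & Rao, 1999), the sampling of paths from a flow (Marx, 2010, 2013), and the rounding of separators covered by edges (Korchemna, Lokshtanov, Saurabh, Surianarayanan, & Xue, 2024).

**Lemma 2** Every position with $n\ge2$ vertices has a set of at most $k$ edges such that deleting their vertices leaves components of at most $n/2$ vertices.

**Proof:** Let $\delta=r^{-7}$, and let $G$ be connected with $n\ge 2$ vertices. We find $O(\delta^{-2}\log^2N)$ edges such that deleting their vertices leaves components of at most $(1-\delta/4)n$ vertices. The lemma follows by applying this $O(1/\delta)$ times to the component that is still too large.

Consider a zero-sum game. One player picks a chordless path for each ordered pair of vertices of $G$. The other picks an edge of $G$, and wins the fraction of those paths that meet it.

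*The value of the game exceeds $\delta$.* Suppose not. Then there is a distribution on paths for each pair such that, for a uniformly random pair, the path meets any fixed edge of $G$ with probability at most $\delta$.

Choose vertices $a_i$ for $i\in[r]$, and $b_R$ for each triple $R$, uniformly and independently. Let $z_R$ be the first edge of $G$ that contains $b_R$. For $i\in R$, independently draw a path $P_{i,R}$ from $a_i$ to $b_R$.

If $R'\ne R$, then $P_{i,R}$ is independent of $z_{R'}$. So the probability that some $P_{i,R}$ meets some $z_{R'}$ with $R'\neq R$ is at most $r^6\delta\le1/3$.

Paths with distinct indices $i$ and distinct triples $R$ are mutually independent. For $j=\lceil\log N/\log r\rceil$, the probability that some edge of $G$ meets $j$ such paths is at most $N(r^3\delta)^j\le N^{-3}$.

Fix an outcome in which neither event occurs. The edges $z_R$ are then distinct. Among paths $P_{1,R_1},\dots,P_{r,R_r}$ each triple occurs at most three times, so each edge of $G$ meets fewer than $3j$ of them, in at most two vertices each. This is a switchboard of congestion $6j$, contrary to our assumption.

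*The dual solution.* By the minimax theorem, there is a distribution $y$ on the edges of $G$ that wins more than $\delta$ against every choice of paths. Give each vertex the length $\ell(v)=\sum_{e\ni v}y_e$. Let $\mathrm{dist}(u,v)$ be the least total length of a $u$–$v$ path, including its ends.

The average of $\min(1,\mathrm{dist}(u,v))$ over all pairs exceeds $\delta$. So more than a $\delta/2$ fraction of the pairs have distance above $\delta/2$. Consequently, a set whose pairwise distances are at most $\delta/2$ has at most $(1-\delta/4)n$ vertices.

*Rounding.* We use the following fact (Lovász, 1975). If nonnegative edge weights of total $\tau$ put weight at least 1 on each vertex of a set, then at most $(1+\ln N)\tau$ edges cover that set.

Let $\eta=\delta/8$. The weights $6y/\eta$ show that $O(\eta^{-1}\log N)$ edges cover all vertices of length above $\eta/6$. Delete the vertices of these edges. Suppose a component $K$ is still too large. From now on measure distances in $K$, which can only increase them.

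Choose a maximal set of *centers* in $K$ at pairwise distance above $\eta$. There are at most $6/\eta$ of them. Indeed, if there are at least two, follow a chordless path from each center toward another, until its length first reaches $\eta/3$. These initial segments have length at most $\eta/2$, so no edge of $G$ meets two of them. Each one meets edges of total $y$-weight at least $\eta/6$.

Fix a center $u$. Write $d(v)=\mathrm{dist}(u,v)$ and, for an edge $e$ of $K$, let $d_e$ be the least value of $d$ on its vertices in $K$. Every such vertex $v$ satisfies $d(v)-\ell(v)\le d_e\le d(v)$. For $\theta\in[\eta,2\eta]$, let

$$S_\theta=\{v:\ d(v)-\ell(v)\le\theta<d(v)\}.$$

This set contains every neighbor of the ball $\{v:d(v)\le\theta\}$ that is outside the ball.

Put $\hat y_e=\min(1,y_e/|d_e-\theta|)$, ignoring the finitely many $\theta$ that equal some $d_e$. If $v\in S_\theta\cap e$, then $|d_e-\theta|\le\ell(v)$, and so $\hat y_e\ge y_e/\ell(v)$. Thus $\hat y$ puts weight at least 1 on each vertex of $S_\theta$. For uniformly random $\theta$, its expected total is at most

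$$\frac2\eta\sum_e y_e\Bigl(1+\ln\frac1{y_e}\Bigr)\le\frac{2(1+\ln N)}{\eta}.$$

So some $S_\theta$ is covered by $O(\eta^{-1}\log^2N)$ edges.

Delete the vertices of these edges, for every center. Each vertex of $K$ is within distance $\eta$ of a center, so each remaining component lies in a ball of radius $2\eta$. Its pairwise distances are at most $4\eta=\delta/2$, as required. □

### A.3 Random Branching

A class of partial $\{0,1\}$-valued functions **shatters** a set if every total assignment to that set is the restriction of a member. The next lemma and its proof are due to Alon, Hanneke, Holzman, and Moran (2021).

**Lemma 3** Let $\mathcal F$ be a class of partial functions on $u$ points that shatters no set of more than $m$ points. Then there is a family of at most $2^{m\log^2(u+1)}$ total functions such that each member of $\mathcal F$ extends to one of them.

**Proof:** Let $\mathrm{sh}(\mathcal G)$ count the sets shattered by $\mathcal G$. Let $\mathcal G_{x,b}$ consist of the members of $\mathcal G$ with value $b$ at $x$. If both $\mathcal G_{x,0}$ and $\mathcal G_{x,1}$ shatter $S$, then $\mathcal G$ shatters both $S$ and $S\cup\{x\}$. Hence $\mathrm{sh}(\mathcal G)\ge\mathrm{sh}(\mathcal G_{x,0})+\mathrm{sh}(\mathcal G_{x,1})$.

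To extend $\phi\in\mathcal F$, start with $\mathcal G=\mathcal F$ and visit the points in a fixed order. At $x$, let $b$ maximize $\mathrm{sh}(\mathcal G_{x,b})$, taking $b=0$ in a tie. If $\phi(x)=1-b$, output $1-b$ and replace $\mathcal G$ by $\mathcal G_{x,1-b}$. Otherwise output $b$.

Each replacement at least halves $\mathrm{sh}(\mathcal G)$. This number starts at no more than $(u+1)^m$, and it stays positive because $\phi\in\mathcal G$. The output is determined by the at most $m\log(u+1)$ points where replacements occur. □

For each position $G$ of positive depth, fix a critical subposition $\mathrm{core}(G)$ of the same depth. A **move** on an edge $e$ of a critical position $G$ leads to $\mathrm{core}(G/e)$. It lowers the depth by at most one.

Let $L$ be a power of two with $k^6\le L\le N$, and put

$$M=kr,\qquad p=L^3,\qquad h=L^{10},\qquad T=L^{14}.$$

Note that $M\le k^2$.

Start from a critical position $G_0$ of depth greater than $T$. In **round** $t=1,\dots,T$, let $D_t$ be a set of edges given by Lemma 2 for $G_{t-1}$, chosen by a fixed rule, and let $S_t$ be their union. Choose $e_t\in D_t$ uniformly at random, and move on it to obtain $G_t$. We call the outcome a **run**.

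For any fixed set $Z$ of edges,

$$\Pr\bigl[\text{at least } j \text{ of the } D_t \text{ contain a member of } Z,\text{ and no } e_t \text{ is in } Z\bigr]\le(1-1/k)^j. \tag{1}$$

This holds because each such round, given the past, selects a member of $Z$ with probability at least $1/k$.

A family of **rows** in a position is a family of disjoint connected vertex sets such that no edge of the position meets two of them. Call a run **rich** if some subposition of $G_T$ has a family of at most $p$ rows such that, in at least $h$ rounds, $S_t$ meets at least $M$ of these rows.

**Lemma 4** A run is rich with probability less than $1/2$.

**Proof:** For each rich run, fix a witnessing family of rows and one vertex, its *anchor*, in each row. An *item* is a pair $(z,A)$ with $z\in E$, $A\subseteq V$ and $|A|=r$. Each rich run defines a partial function $\phi$ on items:

- $\phi(z,A)=1$ if $A$ consists of anchors whose rows all meet $z$;
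- $\phi(z,A)=0$ if no row meets $z$.

We claim that these functions shatter no set of more than $m=p^3r^3$ items. Suppose they do. The items of this set have distinct edges, since no $\phi$ takes both values on items with the same edge. The all-ones assignment shows that their sets $A$ lie in a common set of at most $p$ vertices.

Call a set of three of these vertices *scarce* if it lies in fewer than $r^3$ of the items. At most $m$ items contain a scarce set, so some item contains none. Let its vertices be $a_1,\dots,a_r$. We can now greedily choose distinct items $(z_R,A_R)$, one for each triple $R$, with $\{a_i:i\in R\}\subseteq A_R$.

Given $R_1,\dots,R_r$ with $i\in R_i$, take a run whose function is 1 on the items chosen for these triples and 0 on the other chosen items. The $a_i$ are anchors of distinct rows, and the row of $a_i$ meets $z_{R_i}$. No row meets any other $z_R$. Chordless paths within the rows then satisfy Definition 3 with congestion 2. This contradicts our assumption and proves the claim.

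There are fewer than $N^{r+1}$ items. By Lemma 3, all the functions $\phi$ extend to a family of at most

$$2^{m(r+1)^2\log^2N}\le 2^{k^2L^9}$$

total functions. For each such function $\psi$, let $Z_\psi$ be the set of edges $z$ with $\psi(z,A)=1$ for some $A$.

Consider a rich run whose function extends to $\psi$. Its rows avoid every $e_t$, so no $e_t$ is in $Z_\psi$. In at least $h$ rounds $S_t$ meets $kr$ rows. In each of them, some edge of $D_t$ meets $r$ rows and therefore lies in $Z_\psi$. By (1), the probability of a rich run is at most $2^{k^2L^9}\exp(-L^{10}/k)<1/2$. □

### A.4 Bounding the Dynamic Depth

For real $n$, let $\Delta(n)$ be the largest depth of a position with at most $n$ vertices.

**Lemma 5** If $L\le n\le N$, then $\Delta(n)\le\Delta(0.9n)+T+k^9\Delta(n/L)$.

**Proof:** Suppose a critical position $G_0$ with at most $n$ vertices has greater depth. Then:

$(*)$ every sequence of at most $T+k^9\Delta(n/L)$ moves from $G_0$ leads to a critical, hence connected, position with more than $0.9n$ vertices.

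We construct a sequence that violates $(*)$.

Apply (1) to the set of edges containing a given vertex. The probability that some vertex of $G_T$ lies in $k^2$ or more of the sets $S_t$ is at most $N\exp(-k)\le1/2$. By Lemma 4, we may therefore fix a run that is not rich, and in which every vertex of $G=G_T$ lies in fewer than $k^2$ of the $S_t$. From now on, the word *neighbor* refers to $G$.

**Step 1: cutting $G$ into cells.** Apply Lemma 2 recursively, first to $G$ and then to every resulting component with more than $n/L$ vertices. No moves are made here. Let $B$ be the set of all edges used. Call their vertices in $G$ *boundary vertices*, and call the final components *cells*. The cells form a family of rows in $G$.

The recursion has at most $\log L\le k$ levels, and fewer than $L$ components are split at each level. So $|B|\le k^2L$. The neighbors of a cell $Q$ that lie outside it are covered by the set $B(Q)$ of edges used to split its ancestors, and $|B(Q)|\le k^2$. Since $G$ is connected, each cell has a boundary neighbor. Fix one and call it $x_Q$.

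Say that round $t$ *separates* $e,e'\in B$ if every path in $G$ from a vertex of $e$ to a vertex of $e'$ meets $S_t$. We allow $e=e'$. Call the pair *frequent* if at least $2h$ rounds separate it. A connected subset of a cell *links* the pair if it has a neighbor in $e$ and a neighbor in $e'$. We need two facts.

**(F1)** If $e$ and $e'$ contain equal or neighboring vertices of $G$, then the pair is not frequent. Indeed, every separating $S_t$ contains one of these two vertices, so fewer than $2k^2$ rounds separate the pair.

**(F2)** No subposition of $G$ has a family of $M$ rows that all link the same frequent pair. Otherwise, choose a neighbor in $e$ and a neighbor in $e'$ for each row. At least $2h-2Mk^2\ge h$ of the separating sets $S_t$ avoid all these neighbors. Each such set meets all $M$ rows, so the run would be rich.

**Step 2: choosing a typical round.** Let $\mathcal Q$ be the set of cells that link some frequent pair. For each frequent pair and each cell linking it, *mark* one neighbor of the cell in each of the two edges. By (F2), $|\mathcal Q|\le M|B|^2\le p$, and at most $2p$ vertices are marked.

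We claim that some round $t$ has all of the following properties.

1. Every pair separated by $t$ is frequent.
2. $S_t$ contains no marked vertex, and it meets fewer than $M$ cells of $\mathcal Q$.
3. The cells that meet $S_t$ have at most $n/10$ vertices in total.
4. The vertices of $G$ in $S_t$, together with those of the cells $Q$ with $x_Q\in S_t$, number at most $n/10$.

Property 1 fails for at most $2h|B|^2\le 2L^{13}$ rounds. Property 2 fails for at most $2pk^2+h$ rounds, because the run is not rich. The quantity in property 4 sums to at most $2k^2n$ over all rounds, so that property fails at most $20k^2$ times.

Suppose property 3 fails for $2h$ rounds. Sample each cell $Q$ independently with probability $|Q|L/n$. With probability at least $3/4$, at most $4L\le p$ cells are sampled. In each of the $2h$ rounds, the number of sampled cells meeting $S_t$ has mean $\mu>L/10$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2\ge M$ except with probability at most $4/\mu\le1/4$. So with probability at least $1/2$ it reaches $M$ in at least $h$ rounds. Some sample satisfies both conditions, which makes the run rich. Hence property 3 fails fewer than $2h$ times.

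The total number of failures is below $T$, which proves the claim. Fix such a round $t$.

By property 1 and (F1), no $e\in B$ is separated from itself. So $e$ has a vertex in $G-S_t$, and all such vertices lie in one component of $G-S_t$. Call this component the *side* of $e$. Edges with different sides are separated by $t$, so they form a frequent pair.

Give each boundary vertex the side of an edge of $B$ that contains it. By (F1) this is well defined, and neighboring boundary vertices have the same side.

Call a cell *mixed* if it has boundary neighbors with different sides. A mixed cell links a frequent pair that $t$ separates. Its marked neighbors avoid $S_t$, so the cell itself meets $S_t$. By property 2, there are fewer than $M$ mixed cells.

**Step 3: searching inside the mixed cells.** We first show how to *halve* a vertex set $X$. Let $G'$ be the current position, and suppose that $G'[X]$ has a component $K$ with more than $|X|/2$ vertices. Every vertex of a critical position lies in an edge, so $K$ has an edge. Move on an edge $e$ of $K$ with $\mathrm{dd}(K/e)<\mathrm{dd}(K)$. Any later component with more than $|X|/2$ vertices is a subposition of $K/e$. So after at most $\Delta(|X|)$ moves, no such component remains.

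Now take each mixed cell $Q$, and each pair $e,e'\in B(Q)$ with different sides. By (F2), fewer than $M$ components of $G'[Q]$ link this pair at any time. Halve each of them in turn. Any component that links the pair afterwards lies within one of them, so the largest size of a linking component has at least halved. After $\lfloor\log N\rfloor+1\le k$ such phases, no component links the pair. Later moves cannot create one.

The number of moves used in this step is at most

$$M\cdot k^4\cdot k\cdot M\cdot\Delta(n/L)\le k^9\Delta(n/L).$$

By $(*)$, the final position $G'$ is connected and has more than $0.9n$ vertices.

**Step 4: the contradiction.** Consider two successive boundary vertices on a path in $G'$. They are either neighbors, or are joined through a connected subset of one cell. In both cases they have the same side, by (F1) and Step 3. Hence all boundary vertices of $G'$ have the same side $\Gamma$. There is at least one such vertex, because $G'$ is larger than any cell.

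A boundary vertex of $G'$ lies in $S_t$ or in $\Gamma$. Now let $Q$ be a cell that contains a vertex of $G'$, avoids $S_t$, and has $x_Q\notin S_t$. This cell is not mixed, and it has a boundary neighbor in $G'$. So $x_Q$ has side $\Gamma$, and therefore $Q\subseteq\Gamma$.

By properties 3 and 4, $G'$ has at most $|\Gamma|+0.2n$ vertices. But $\Gamma$ lies in a component of $G_{t-1}-S_t$, so $|\Gamma|\le n/2$. This contradicts $(*)$. □

**Proof of Theorem 2:** Assume that there is no switchboard. Since $\log k=O(\log(r\log N))$, it suffices to prove that $\log\Delta(N)=O(\sqrt{\log N\log k})$. If $\log N<36\log k$, this follows from $\Delta(N)\le N$.

Otherwise take $\log L=\lceil\sqrt{\log N\log k}\,\rceil$, so that $k^6\le L\le N$. Apply Lemma 5 to $n,\,0.9n,\,0.9^2n,\dots$ until the argument falls below $L$. This takes at most $7\log N\le k$ steps and gives

$$\Delta(n)\le L+kT+k^{10}\Delta(n/L)\le L^{15}+k^{10}\Delta(n/L).$$

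Unfolding this inequality at most $\log N/\log L$ times gives

$$\Delta(N)\le 2L^{15}k^{10\log N/\log L}=2^{O(\sqrt{\log N\log k})}.\qquad\square$$

### A.5 Hardness and the Dichotomy

**Proof of Theorem 3:** Let $\mathcal S$ be the given family of triples. We build a MAX-CSP instance in which the variables carry *tokens* that trace out paths.

- A *moving token* $(i,j,e)$, with $i\in[r]$, $1\le j\le N$ and $e\in E$, is permitted on the vertices of $e$.
- A *final token* $(i,0)$ is permitted on $v$ if $v\in z_R$ for some $R\in\mathcal S$ with $i\in R$.

The domain of $v$ consists of all sets of at most $c$ permitted tokens. Each edge lists all tuples that carry at most $c$ tokens in total. Since $r=O(N)$, the instance has size $N^{O(c)}$.

An occurrence of $(i,j,e)$ is *continued* if the tuple on $e$ is listed and contains a token whose first two coordinates are $(i,j-1)$. With $\Lambda=r^3$, the scores are as follows.

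- A listed tuple on $e$ scores $\Lambda$ for each continued occurrence of a token that names $e$. It scores one more point if it has no tokens and $e=z_R$ for some $R\in\mathcal S$.
- A value of $v$ with $q$ moving tokens scores $\Lambda(c-q)$. It scores $\Lambda$ more for each $i$ such that $v=a_i$ and the value contains a token with first coordinate $i$.

Call each uncontinued occurrence of a moving token a *defect*. Also call $i$ a defect if $a_i$ carries no token with first coordinate $i$. Call $R\in\mathcal S$ *idle* if $z_R$ carries no token. The total score is then

$$\Lambda\bigl(c|V|+r-\#\text{defects}\bigr)+\#\text{idle triples}.$$

We claim that it can reach $\Lambda(c|V|+r)+|\mathcal S|-r/3$ if and only if $\mathcal S$ has an exact cover.

Given an exact cover, let $R_i$ be its triple containing $i$, and take the paths of Definition 3. Place $(i,0)$ at the end of $P_i$. On the vertex $j$ steps before the end, place $(i,j,e)$, where $e$ is the next edge of the path. The congestion bound makes this a legal assignment without defects. Every triple of $\mathcal S$ outside the cover is idle.

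Conversely, an assignment that reaches the threshold has no defects, since $\Lambda>r/3$. So at most $r/3$ triples of $\mathcal S$ are not idle. Following continuations from $a_i$ leads to a token $(i,0)$, which shows that $i$ lies in a triple that is not idle. These triples therefore cover $[r]$.

For the other two tasks, let $A$ be the number of assignments, and let $b$ be the least integer with $2^b>4A$. Then $b$ is polynomial in the instance size.

For weighted counting, replace each score $w$ by the value $2^{bw}$. The weighted count lies between $2^{b\cdot\mathrm{opt}}$ and $A\,2^{b\cdot\mathrm{opt}}$, where $\mathrm{opt}$ is the maximum score. An estimate within a factor of 2 determines $\mathrm{opt}$.

For #SAT, encode each domain by a block of bits, and forbid the unused codes by clauses on that block. For each listed tuple or domain value of score $w$, add $bw$ clauses. Each says that the tuple or value is not taken, or else that its own fresh private variable is true. The resulting formula is modelled on $H$. If $W$ is the sum of all these scores, it has

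$$\sum_x 2^{b(W-\mathrm{score}(x))}$$

models. The digits of this number in base $2^b$ count the assignments of each score, and so they determine $\mathrm{opt}$. □

**Proof of Theorem 4:** Theorem 1 and $s\ge N$ show that (a) implies (b), and (b) clearly implies (c).

Suppose (c) holds and (a) fails. Then for some $\epsilon>0$, the class has arbitrarily large members with $\mathrm{dd}(H)\ge N^\epsilon$. For such a member, let $r$ be the largest multiple of 3 not exceeding $N^{\epsilon^2/(2C^2)}$.

For large $N$, the depth bound in Theorem 2 is below $N^\epsilon$. So $H$ has a switchboard of order $r$ and congestion $O(1/\epsilon^2)$. Theorem 3 then reduces X3C on $[r]$ to an instance on $H$ of size $N^{O(1/\epsilon^2)}$, which is polynomial in $r$.

Build $H$, the switchboard and the advice into a circuit that carries out this reduction and simulates the algorithm of (c). This gives circuits of size $2^{r^{o(1)}}$ for X3C, for infinitely many $r$. By NP-completeness and padding, there is a fixed $\beta>0$ such that SAT on formulas of length at most $r^\beta$ reduces to X3C on $[r]$. Hence SAT has circuits of size $2^{n^{o(1)}}$ for infinitely many $n$, contradicting Hypothesis 1. □
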